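# Solving affine split equality problems by an inertial projection algorithm with quantum messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents hold the two halves of a consistent split equality problem with affine constraint sets and coupling space $\mathbb R^d$. Let $s_l$ be the sines of the principal angles between the two image sets, and let $\sigma$ be the smallest nonzero one. Up to logarithmic factors, an inertial projection algorithm solves the problem by exchanging $d/\sigma$ bits. We give a version with quantum messages that exchanges only $d+\sum_l 1/\max\{s_l,\sigma\}$ qubits, again up to logarithmic factors, and still outputs the solution as ordinary vectors. Local computation is not counted, and the agents are given bounds on these quantities and on the norm of a common image point. For image sets in uniformly random relative position, with probability $0.99$ the cost is $O(d\log^6 d)$ at any inverse polynomial accuracy. We also exhibit a class of problems with this quantum cost on which every classical randomized protocol needs $\Omega(d^{4/3}/\log^{1/3}d)$ bits.

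**Keywords:** Split equality problem, projection algorithm, inertial extrapolation, communication complexity, coherent states.

**2020 MSC:** 47J25, 65F10, 68Q11, 68Q12.

## 1. Introduction

This article concerns the split equality problem (SEP) of Moudafi [21].

**Problem 1.1.** Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. Find
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.$$

The SEP models two agents whose private decisions are coupled only through $H_3$ [5]. We call the agent who knows $(A,C)$ Alice and the one who knows $(B,Q)$ Bob, and we take $H_3=\mathbb R^d$.

Dong and Jiang [13] proved weak convergence of the inertial projection algorithm
$$\begin{cases}(\bar x_k,\bar y_k)=(x_k,y_k)+\alpha_k(x_k-x_{k-1},\,y_k-y_{k-1}),\\ x_{k+1}=P_C(\bar x_k-\gamma_kA^*(A\bar x_k-B\bar y_k)),\\ y_{k+1}=P_Q(\bar y_k+\gamma_kB^*(A\bar x_k-B\bar y_k)),\end{cases}\tag{1.1}$$
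under a summability condition on the inertial terms. It adds extrapolation to the method of Byrne and Moudafi [8] and uses the norm-free stepsize of [12]. In each iteration the agents exchange vectors of $H_3$, and the inertia serves to reduce the number of these exchanges. We ask how small the total exchange can be made.

We treat affine sets $C$ and $Q$. Then $K_1=A(C)$ and $K_2=B(Q)$ are affine subspaces of $\mathbb R^d$, with direction spaces $U$ and $V$. Let $s_1,\dots,s_{\dim U}$ be the singular values of $P_{V^\perp}|_U$. We call them the *sines* of the problem, and $\sigma$ denotes a lower bound for the nonzero ones. Put $\mathcal R=(2P_{K_1}-I)(2P_{K_2}-I)$. The following inertial algorithm is a form of Halpern's iteration [17, 18].

**Algorithm 1.2.** Given $w_0$, let $w_1=P_{K_1}w_0$ and
$$w_{k+1}=\frac{kw_k+\mathcal Rw_k}{k+1}+\frac{k-1}{k+1}\,(\mathcal Rw_k-\mathcal Rw_{k-1}),\qquad k\ge1.$$

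Since $\mathcal R$ is affine, induction gives
$$w_k=\frac1k\sum_{t<k}\mathcal R^tw_1,\qquad w_{2k}=\tfrac12\,(w_k+\mathcal R^kw_k).\tag{1.2}$$
The algorithm halves the distance to $K_1\cap K_2$ in $O(1/\sigma)$ steps, so it exchanges about $d/\sigma$ bits.

Accelerated iteration counts of this kind are known to be optimal for matrix–vector methods [11] and for distributed methods that obey a span condition [3]. The bit lower bounds of [1, 25] apply to unrestricted protocols but do not grow with the conditioning. The bound of [26] for linear systems concerns exact solutions.

Quantum methods can prepare a state proportional to the solution of a linear system [15], and can do so with little communication [20]. However, reading out the $d$ coordinates by tomography [16] takes about $d$ preparations, each of cost about $1/\sigma$. The product $d/\sigma$ therefore returns when the solution itself is wanted.

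We show that this product can be avoided. The iterate is stored as the amplitude $\alpha$ of a coherent state $|\alpha\rangle$; Section 2 recalls the facts needed about these states.

**Algorithm 1.3.** Fix an integer $m\ge1$ and a number $L>0$, and put $\rho_j=(L/2^j)^{1/2}$. Start from $w=0$. For $j=m,m-1,\dots,1$, Alice holds $|\rho_jw\rangle$, and the agents proceed as follows.

1. They replace $w$ by the iterate $w_{2^j}$ of Algorithm 1.2 started at $w$. To do so they apply $P_{K_1}$ and then the doubling formula in (1.2) for $k=1,2,4,\dots,2^{j-1}$.
2. If $j>1$, Alice amplifies the state by the factor $\sqrt2$. If $j=1$, she measures it and outputs the real part of the result divided by $\rho_1$.

Sending $|\alpha\rangle$ costs about $\|\alpha\|^2\log d$ qubits, so the long runs are made with a weak signal. Amplification adds noise in all $d$ directions. After $k$ further steps, however, this noise survives only in directions whose sine is $O(1/k)$. If such directions are few, the noise is cheap to carry and does little harm. Our results are as follows.

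- Algorithm 1.3 with restarts solves the affine SEP with $d+1/\sigma+\sum_l1/\max\{s_l,\sigma\}$ qubits, up to logarithmic factors (Theorem 3.3). Thus the smallest sine is replaced by a harmonic mean of the sines.
- If $U$ is uniformly random, this quantity is $O(d\log d)$ with probability $0.99$, for all dimensions of $U$ and $V$ (Theorem 3.4). This includes the critical case $\dim U=\dim V=d/2$, where $d/\sigma$ is of order $d^2$.
- Classical protocols cannot do the same. For $\sigma$ between a multiple of $(\log d/d)^{1/3}$ and a small constant, they need $\Omega(d/\sigma)$ bits to reach a residual of order $\sigma$, even when the quantity above is promised to be $O(d\log d)$ (Theorem 3.7).

No gain is claimed when most sines are of order $\sigma$, or for general convex sets.

Coherent-state messages are taken from [4]. Passing a quantum state between two private linear maps goes back to [23], and geometric time scales appear in the linear solver of [2]. To our knowledge, the schedule of amplifications in Algorithm 1.3 and the resulting bound are new. The classical lower bound borrows the conditional independence of [6], the planted vector of [24], and the idea of spanning a subspace by random points from [7].

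Section 2 collects definitions and lemmas. Section 3 contains the theorems and their proofs. Section 4 gives examples and compares the costs.

## 2. Preliminaries

Logarithms are natural unless a base is shown. We write $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

**Definition 2.1.** An *$\varepsilon$-solution* is a pair $x\in C$, $y\in Q$ with $\|Ax-By\|\le\varepsilon$. In a *protocol* the agents exchange messages in any number of rounds, after which Alice outputs $x$ and Bob outputs $y$. A *classical* protocol sends bits, computed by measurable rules, and may use shared randomness. A *quantum* protocol sends qubits and uses arbitrary local quantum operations, without prior entanglement. The *cost* is the largest total number of bits or qubits sent.

The first lemma describes the damping in Algorithm 1.2. Let $W=(2P_U-I)(2P_V-I)$ and $\Psi_k=k^{-1}\sum_{t<k}W^t$. Let $(e_l)$ be an orthonormal basis of $U$ with $P_UP_{V^\perp}e_l=s_l^2e_l$.

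**Lemma 2.2.** *For every real or complex vector $v$,*
$$\|\Psi_kP_Uv\|^2\le\sum_l\min\{1,(ks_l)^{-2}\}\,|\langle v,e_l\rangle|^2.$$

*Proof.* The matrix $W$ is orthogonal, and $(W+W^*)e_l=2P_U(2P_V-I)e_l=(2-4s_l^2)e_l$. Hence $e_l$ is an eigenvector of $(I-W)^*(I-W)$ with eigenvalue $4s_l^2$. For $|z|=1$ we have $|k^{-1}\sum_{t<k}z^t|^2\le\min\{1,4/(k^2|1-z|^2)\}$. Apply the spectral theorem to $W$. $\square$

For $\alpha\in\mathbb C^d$, the *coherent state* is the unit vector
$$|\alpha\rangle=e^{-\|\alpha\|^2/2}\bigoplus_{n\ge0}\frac{\alpha^{\otimes n}}{\sqrt{n!}}\in\bigoplus_{n\ge0}\mathrm{Sym}^n(\mathbb C^d).$$
The index $n$ is the *photon number*. A pair of registers in the state $|\alpha\rangle|\alpha'\rangle$ is the coherent state of $(\alpha,\alpha')\in\mathbb C^{2d}$. Below, $\xi$ is a standard complex Gaussian vector, so that $\mathbb E\,\xi\xi^*=I$.

**Lemma 2.3** ([9, 27]).

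(i) *For every linear contraction $D$ and every vector $b$, a quantum channel maps each $|\alpha\rangle$ to $|D\alpha+b\rangle$.*

(ii) *A quantum channel, the amplifier of gain two, maps each $|\alpha\rangle$ to the mixture over $\xi$ of the states $|\sqrt2\alpha+\xi\rangle$.*

(iii) *The heterodyne measurement of $|\alpha\rangle$ has an outcome distributed as $\alpha+\xi$.*

(iv) *The photon number of $|\alpha\rangle$ is Poisson with mean $\|\alpha\|^2$. The states with at most $N$ photons form a space of dimension at most $(d+1)^N$.*

We also use standard estimates from probability.

**Lemma 2.4** ([10, 14, 19]). *Let $G$ be a $q\times p$ standard Gaussian matrix with $q\ge p$, and let $t>0$.*

(i) *Each of the events $\|G\|>\sqrt q+\sqrt p+t$ and $s_{\min}(G)<\sqrt q-\sqrt p-t$ has probability at most $e^{-t^2/2}$.*

(ii) *If $q\ge p+2$, then $\mathbb E\operatorname{tr}(G^*G)^{-1}=p/(q-p-1)$.*

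(iii) *$\mathbb P\big(s_{\min}(G)\le t(q-p+1)/\sqrt q\big)\le3t$.*

(iv) *If $\zeta$ is a centered Gaussian vector with $\mathbb E\|\zeta\|^2\le v$, then $\mathbb P(\|\zeta\|^2>4tv)\le2e^{-t}$.*

(v) *If $q\ge3$ and $f$ is $\ell$-Lipschitz on $SO(q)$ in the Frobenius norm, then under Haar measure $\mathbb P(f\le\mathbb Ef-t)\le e^{-cqt^2/\ell^2}$, with an absolute constant $c>0$.*

**Lemma 2.5.** *Let $\mu$ be the uniform law on the unit sphere of $\mathbb R^q$, $q\ge3$. Let $E$ be a subspace of dimension $p$, and let $0\le r\le q-p-1$. Then $\int\operatorname{dist}(v,E)^{-r}d\mu(v)\le q^p$. Consequently every law $\pi$ on the sphere satisfies*
$$r\int\log\frac1{\operatorname{dist}(v,E)}\,d\pi(v)\le\mathrm{KL}(\pi\|\mu)+p\log q.$$

*Proof.* We may assume $p\ge1$ and $r=q-p-1$. The squared distance has the law $\mathrm{Beta}(\frac{q-p}2,\frac p2)$, so the integral equals
$$\frac{\Gamma(1/2)\,\Gamma(q/2)}{\Gamma((p+1)/2)\,\Gamma((q-p)/2)}\le2.1\,(q/2)^{p/2}\le q^p.$$
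The second claim follows from the variational formula for relative entropy. $\square$

## 3. The main results

We impose the following conditions, where $\sigma\in(0,1]$ and $T\ge\max\{d,1/\sigma\}$ are known to both agents.

(C1) $C$ and $Q$ are affine, $H_3=\mathbb R^d$ with $d\ge2$, and $K_1\cap K_2$ contains a point of norm at most $1$.

(C2) Every nonzero sine is at least $\sigma$.

(C3) $\sum_l1/\max\{s_l,\sigma\}\le T$.

**Remark 3.1.** The radius $1$ in (C1) is a choice of scale. Conditions (C2) and (C3) involve only $U$ and $V$, and the norms of $A$ and $B$ are never used. The choice $T=d/\sigma$ is always admissible.

We first analyze Algorithm 1.3 as if coherent states could be sent exactly. Let $w^*$ be the point of least norm in $K_1\cap K_2$. For a number $h\ge1$, take
$$m=\lceil\log_2(16/\sigma)\rceil,\qquad L=2^{15}hT.\tag{3.1}$$

**Theorem 3.2.** *Assume (C1)–(C3) and (3.1). With exact transmissions, the agents can carry out Algorithm 1.3, and their joint state is always a mixture of coherent states. Moreover:*

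(i) *the output $\hat w$ satisfies $\|\hat w-w^*\|\le1/4$ with probability at least $1-2e^{-h}$;*

(ii) *a doubling step with $k=2^i$ uses $2^{i+1}$ transmissions, and each transmitted amplitude $\alpha$ satisfies $\mathbb P(\|\alpha\|^2>3L/2^i)\le2e^{-h}$.*

*Proof.* Extend all affine maps to $\mathbb C^d$. By Lemma 2.3(i), each agent can apply his or her own projection or reflection to $w$ in a state $|\rho w\rangle$, for any known $\rho$.

For a doubling step, Alice splits $|\rho_jw_k\rangle$ into two registers, each in the state $|\rho_jw_k/\sqrt2\rangle$. She keeps one. The other makes $k$ round trips, and each agent applies his or her reflection on receiving it. It ends in the state $|\rho_j\mathcal R^kw_k/\sqrt2\rangle$. The contraction $(\alpha,\alpha')\mapsto(\alpha+\alpha')/\sqrt2$ then produces $|\rho_jw_{2k}\rangle$.

By Lemma 2.3(ii), the amplification preceding stage $j<m$ replaces $w$ by $w+\xi_j/\rho_j$. The final measurement adds $\xi_0/\rho_1$. Here the $\xi_j$ are independent standard complex Gaussian vectors. Since $w^*$ is fixed by both projections, step 1 of stage $j$ multiplies $w-w^*$ by the contraction $\Psi_{2^j}P_U$.

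Put $\Phi_i=\sum_l\min\{1,(2^is_l)^{-2}\}$. Lemma 2.2 gives $\mathbb E\|\Psi_{2^i}P_U\xi\|^2\le\Phi_i$. In the sum $\sum_{i=0}^m2^i\Phi_i$, a nonzero sine contributes at most $4/s_l$, and a zero sine contributes at most $2^{m+1}\le64/\sigma$. By (C2) and (C3),
$$\sum_{i=0}^m2^i\Phi_i\le64T.\tag{3.2}$$

At every moment, $w-w^*$ is the sum of a deterministic vector and a centered Gaussian vector $\zeta$. The deterministic part starts as $-w^*$, and its norm never increases. The vector $w^*$ is orthogonal to $U\cap V$, which is spanned by the $e_l$ with $s_l=0$. So after stage $m$ this part has norm at most $1/(2^m\sigma)\le1/16$, by Lemma 2.2.

Once stage $j$ is complete, $\xi_j$ contributes at most $\Phi_j/\rho_j^2=2^j\Phi_j/L$ to $\mathbb E\|\zeta\|^2$. After the measurement we therefore have $\mathbb E\|\zeta\|^2\le(64T+2d)/L\le66T/L$. By Lemma 2.4(iv), $\|\zeta\|\le1/8$ with probability at least $1-2e^{-h}$. Taking real parts does not increase the error, so (i) holds.

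Now consider the doubling step $k=2^i$ in stage $j>i$, and let $\zeta$ be the Gaussian part of $w_k-w^*$. Reflections preserve the distance to $w^*$. Hence each transmitted amplitude satisfies
$$\|\alpha\|^2\le\tfrac12\rho_j^2(2+\|\zeta\|)^2\le4\rho_j^2+\rho_j^2\|\zeta\|^2.$$
Separating $\xi_j$ from the older noise and using (3.2), we obtain
$$\rho_j^2\,\mathbb E\|\zeta\|^2\le\Phi_i+64T/2^j\le128T/2^i.$$
By Lemma 2.4(iv), with probability at least $1-2e^{-h}$ we have $\|\alpha\|^2\le(2L+512hT)/2^i\le3L/2^i$. $\square$

**Theorem 3.3.** *Assume (C1)–(C3). Let $\varepsilon,\eta\in(0,1)$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. There is a quantum protocol of cost*
$$O\Big(T\,J\,\log^2\frac2\sigma\,\log d\,\log\frac{TJ}\eta\Big)$$
*that, with probability at least $1-\eta$, outputs $x\in C$ and $y\in Q$ such that $Ax$ and $By$ lie within $\varepsilon/2$ of one point of $K_1\cap K_2$. In particular, $(x,y)$ is an $\varepsilon$-solution.*

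*Proof.* Take $h=\log(514TJ/\eta)$ and $N_i=\lceil12L/2^i\rceil$. In a doubling step with $k=2^i$, the sender tests whether the register has at most $N_i$ photons and replaces it by $|0\rangle$ if it does not. By Lemma 2.3(iv), the register can then be sent with $\lceil N_i\log_2(d+1)\rceil$ qubits.

Since $2^i\le16/\sigma\le16T$, we have $N_i\ge4h$. If $\|\alpha\|^2\le N_i/4$, the Poisson tail bound shows that the test fails with probability at most
$$\exp\big((e-1)N_i/4-N_i\big)\le e^{-2h}.$$
In that case the truncation changes $|\alpha\rangle$ by at most $2e^{-h}$ in trace distance. By Theorem 3.2(ii), one truncation changes the joint state of the exact algorithm by at most $4e^{-h}$.

There are fewer than $2^{m+2}\le128T$ transmissions. Replace them by truncated ones, one at a time from the last to the first, so that each replacement acts on a state of the exact algorithm. Channels do not increase trace distance. Hence the truncated algorithm gives $\|\hat w-w^*\|\le1/4$ except with probability $(512T+2)e^{-h}\le\eta/J$. It has at most $m^2$ doubling steps, and each costs $O(L\log d)$ qubits.

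Next, Alice sends the point nearest to $\hat w$ in a fixed $1/4$-net of the ball of radius $2$. Such a net exists with at most $17^d$ points, so $5d$ bits suffice. Both agents now know a point within $1/2$ of $K_1\cap K_2$. They move the origin to that point and rescale by $2$. This restores (C1) and leaves $U$ and $V$ unchanged.

After $J$ repetitions they know, with probability at least $1-\eta$, a point $\bar w$ with $\operatorname{dist}(\bar w,K_1\cap K_2)\le\varepsilon/2$ in the original coordinates. They choose $x\in C$ and $y\in Q$ with $Ax=P_{K_1}\bar w$ and $By=P_{K_2}\bar w$. The accuracy claim follows because projections are nonexpansive. The total cost is $O(Jm^2L\log d)$. $\square$

The next theorem shows that $T$ is nearly linear in $d$ for typical data.

**Theorem 3.4.** *For every $\eta\in(0,1)$ there are $c,c'>0$ with the following property. Let $d\ge2$, let $V\subset\mathbb R^d$ have dimension $b$, and let $U$ be a uniformly random subspace of dimension $a$. With probability at least $1-\eta$, conditions (C2) and (C3) hold with*
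$$\sigma=c\,\frac{1+|a+b-d|}d,\qquad T=c'd\log d.$$
*On this event, if (C1) holds, the protocol of Theorem 3.3 costs $O(d\log^6d)$ for fixed $\eta$ and $\varepsilon\ge d^{-O(1)}$.*

*Proof.* Write $U$ as the range of a $d\times a$ standard Gaussian matrix $\Gamma$. In a basis of $V^\perp$, the matrix $G=P_{V^\perp}\Gamma$ is standard Gaussian of size $(d-b)\times a$. Let $t_l$ be its nonzero singular values. With matching order, the nonzero sines satisfy $s_l\ge t_l/\|\Gamma\|$. There are at most $|a+b-d|$ zero sines.

By Lemma 2.4(i) and (iii), with probability at least $1-\eta/2$,
$$\|\Gamma\|=O(\sqrt d),\qquad\min_lt_l\ge(1+|a+b-d|)\,\tau,\quad\text{where }\tau=\frac{\eta}{12\sqrt d}.$$
This gives (C2), and it shows that the zero sines contribute $O(d)$ to (C3).

Let $n(t)$ be the number of $t_l\le t$. Transpose $G$ if necessary so that it is tall, and delete $j=\lceil t\sqrt d\rceil+1$ columns to obtain $G'$. Interlacing gives $n(t)\le j+t^2\operatorname{tr}(G'^*G')^{-1}$, where the trace is zero if no column remains. Lemma 2.4(ii) then gives $\mathbb En(t)\le2+2t\sqrt d$. Therefore
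$$\mathbb E\sum_l\frac1{\max\{t_l,\tau\}}=\int_\tau^\infty\frac{\mathbb En(t)}{t^2}\,dt\le\int_\tau^{\sqrt d}\frac{2+2t\sqrt d}{t^2}\,dt+\sqrt d=O(\sqrt d\log d).$$
Markov's inequality and the bound on $\|\Gamma\|$ give (C3). $\square$

**Remark 3.5.**

(1) The factor $d$ cannot be removed. Let $\dim U=d/2$, $U\cap V=\{0\}$, $K_1=U$ and $K_2=w+V$, where $w$ ranges over a maximal $3\varepsilon/\sigma$-separated subset of the unit ball of $U$. An $\varepsilon$-solution tells Alice the point $w$, which has at least $(\sigma/3\varepsilon)^{d/2}$ possible values. Conveying $n$ bits with probability $p$ needs at least $\frac12(n-\log_2\frac1p)$ qubits [22]. So for $\varepsilon\le\sigma/12$, success probability $2/3$ requires $\Omega(d\log(\sigma/\varepsilon))$ qubits.

(2) Classically, one can run only stage $m$ and round each transmitted vector to accuracy $\sigma/1000$. All maps are nonexpansive, so the rounding errors total less than $1/8$. With the restarts above, Algorithm 1.2 costs $O\big(\frac d\sigma J\log\frac2\sigma\big)$ bits.

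We now show that classical protocols cannot profit from a small $T$. Let $\delta_0$ be a sufficiently small absolute constant, and assume
$$d\ge2,\qquad(\log d/d)^{1/3}\le\delta\le\delta_0.\tag{3.3}$$
In particular, $d$ and $\delta^2d$ are large. Put $n=\lfloor(1-\delta)d/2\rfloor$ and $\beta=\sqrt{\delta d}$. Draw $u$ from the uniform law $\mu$ on the unit sphere of $\mathbb R^d$. Given $u$, draw independently two uniformly random $n$-dimensional subspaces $X,Y$ containing $u$, and a vector $z=\beta u+g$ with $g$ standard Gaussian. Note that $\mathrm I(u;z)\le\delta d/2$.

**Theorem 3.6.** *Assume (3.3). Give $(X,z)$ to Alice and $Y$ to Bob. Suppose that the transcript of a deterministic classical protocol determines a vector $\hat u$ with $\mathbb P(\|\hat u-u\|\le1/2)\ge1/2$. Then its cost $S$ is $\Omega(d/\delta)$.*

*Proof.* We show that Bob's successive approximations of $u$ stay close to $X$ and make about $1/\delta$ mutually orthogonal moves. Each such move carries $\Omega(d)$ bits about $X$.

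Let $\omega\in(0,1)$ be a small absolute constant, chosen before $\delta_0$. Put $k=\lfloor\omega/\delta\rfloor\ge4$ and $N=k^2$, so that $N\log d\le\delta d$. We may assume $S\le N\delta d$, since otherwise there is nothing to prove. Then $N\log(S+1)=O(\delta d)$. No constant in $O(\cdot)$ depends on $\omega$. Pad the transcript to exactly $S$ bits $M_1,\dots,M_S$. All densities of $u$ are taken with respect to $\mu$.

*Step 1: checkpoints.* Let $i_t=\log p(u\mid z,M_{\le t})$. For $1\le l\le N$, let $\tau_l$ be the first $t\ge0$ with $i_t\ge ld/(4N)$, or $S$ if there is none. Put
$$\Pi_l=(z,\tau_1,\dots,\tau_l,M_{\le\tau_l}),\qquad\mathcal G=\{i_S\ge d/4\}.$$
A ball of radius $1/2$ has $\mu$-measure at most $e^{-3d/8}$. Hence $\mathbb P(\mathcal G)\ge1/2-e^{-d/8}\ge1/3$.

The increment $i_t-i_{t-1}$ is at most $-\log\mathbb P(M_t\mid z,M_{<t})$, and the exponential of this bound has mean at most $2$. Let $Z$ be $(i_0)_+$ plus the largest of these bounds. Then $\mathbb EZ\le\mathrm I(u;z)+1+\log(2S)=O(\delta d)$, and
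$$i_{\tau_l}\le\frac{ld}{4N}+Z\ \text{ always},\qquad i_{\tau_l}\ge\frac{ld}{4N}\ \text{ on }\mathcal G.\tag{3.4}$$

The event $\{\tau_{\le l}=t_{\le l}\}$ is determined by $(u,z,M_{\le t_l})$. So Bayes' rule gives $\log p(u\mid\Pi_l)=i_{\tau_l}+R_l$, where $R_l$ is $-\log\mathbb P(\tau_{\le l}=t_{\le l}\mid z,M_{\le t_l})$ evaluated at $t=\tau$. Summing over $t_{\le l}$ shows that $\mathbb Ee^{R_l}\le(S+1)^N$. Thus
$$R_l\ge0,\qquad\mathbb ER_l=O(\delta d).\tag{3.5}$$
In particular, $I_l:=\mathrm I(u;\Pi_l)=O(d)$.

*Step 2: public and private information.* Put $I_l^X=\mathrm I(u;\Pi_l\mid X)$ and $I_l^Y=\mathrm I(u;\Pi_l\mid Y)$. We claim that $X$ and $Y$ are independent given $(u,\Pi_l)$, and that
$$I_l^X+I_l^Y\le I_l+O(\delta d).\tag{3.6}$$

Reveal $\Pi_l$ in order: first $z$, then the bits, and at each time $t\ge0$ the number of $j\le l$ with $\tau_j\le t$. Stop when this count reaches $l$. Given the past, a bit is a function of $X$ alone or of $Y$ alone. The other items are independent of $(X,Y)$ given $u$ and the past. Hence each item preserves the conditional independence.

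Condition now on the past. A bit $M$ from Alice has $\mathrm I(u;M\mid X)=0$ and $\mathrm I(u;M\mid Y)\le\mathrm I(u,Y;M)=\mathrm I(u;M)$. The same holds for Bob with $X$ and $Y$ interchanged. For any other item $M$, both conditional informations are at most $\mathrm I(u;M)$. These other items carry at most $\mathrm I(u;z)+N\log(S+1)$ information in total. The chain rule gives (3.6).

*Step 3: samples from the private posteriors.* Using fresh independent randomness, draw $a_l$ from the law of $u$ given $(X,\Pi_l)$, and $b_l$ from the law of $u$ given $(Y,\Pi_l)$. Let $E_l=\operatorname{span}(a_{<l})\subset X$ and $F_l=\operatorname{span}(b_{<l})\subset Y$. Let $\Lambda_l^X$, $\Lambda_l^Y$ and $\Lambda_l$ be the expectations of $\log(1/\operatorname{dist}(u,\cdot))$ for $E_l$, $F_l$ and $E_l+F_l$, respectively. Put
$$J_l^X=\mathrm I(u;a_{<l}\mid\Pi_l),\qquad J_l^Y=\mathrm I(u;b_{<l}\mid\Pi_l).$$

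Given $X$, the vector $u$ is uniform on the sphere of $X$. Given $(X,\Pi_l)$, it is independent of $a_{<l}$. Lemma 2.5, applied inside $X$ and inside $Y$, and (3.6) give
$$(n-N)(\Lambda_l^X+\Lambda_l^Y)\le I_l+O(\delta d).\tag{3.7}$$
In particular, $\Lambda_l^X$ and $\Lambda_l^Y$ are $O(1)$.

Let $\nu_E$ be the uniform law on the $n$-dimensional subspaces containing $E$. As a reference law, draw $X\sim\nu_E$ and then a uniform unit vector $a\in X$. Given $a$, the subspace has the law $\nu_{E+\mathbb Ra}$. The marginal law $\mu_E$ of $a$ is invariant under orthogonal maps preserving $E$. Comparing the two Beta laws of $\operatorname{dist}(a,E)^2$ gives
$$\frac{d\mu_E}{d\mu}(a)=c_E\operatorname{dist}(a,E)^{-(d-n)}.$$
Here $c_E\le1$, because the distance is at most $1$. Define
$$D_l=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid\Pi_l,a_{<l})\,\|\,\nu_{E_l}\big),\qquad D_l'=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid\Pi_l,a_{\le l})\,\|\,\nu_{E_{l+1}}\big).$$
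Consider the relative entropy of $(X,a_l)$ given $(\Pi_l,a_{<l})$ with respect to the reference law for $E_l$. Expanding it in both orders gives
$$D_l+I_l^X=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(a_l\mid\Pi_l,a_{<l})\,\|\,\mu_{E_l}\big)+D_l'.$$
Since $(a_l,\Pi_l,a_{<l})$ and $(u,\Pi_l,a_{<l})$ have the same law, it follows that
$$I_l+J_l^X\le I_l^X+(d-n)\Lambda_l^X+D_l-D_l'.\tag{3.8}$$

We also have $D_1\le\mathrm I(u;z)+\mathrm H(\Pi_1\mid z)$ and
$$D_{l+1}-D_l'=\mathrm I(X;\Pi_{l+1}\mid\Pi_l,a_{\le l})\le\mathrm H(\Pi_{l+1}\mid\Pi_l).$$
Therefore $\sum_l(D_l-D_l')\le\mathrm I(u;z)+\mathrm H(\Pi_N\mid z)\le S+O(\delta d)$. The same statements hold for $Y$. Let $\eta_l$ be the sum of $D_l-D_l'$ and its counterpart for $Y$, so that $\sum_l\eta_l\le O(N\delta d)$.

*Step 4: the two approximations agree.* Add (3.8) and its counterpart for $Y$, and use (3.6) and $d-n=d/2+O(\delta d)$. This gives
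$$I_l+J_l^X+J_l^Y\le\tfrac d2(\Lambda_l^X+\Lambda_l^Y)+\eta_l+O(\delta d).\tag{3.9}$$
Together with (3.7), it yields $0\le J_l^X+J_l^Y\le\eta_l+O(\delta d)$. Hence the numbers $\theta_l=\delta+(\eta_l)_+/d$ satisfy
$$\sum_{l=1}^N\theta_l=O(N\delta),\qquad J_l^X+J_l^Y=O(d\theta_l).\tag{3.10}$$

By Step 2, $a_{<l}$ and $b_{<l}$ are independent given $(u,\Pi_l)$. So $\mathrm I(u;\Pi_l,a_{<l},b_{<l})\le I_l+J_l^X+J_l^Y$. Lemma 2.5 and (3.9) now give
$$(d-2N)\Lambda_l\le\tfrac d2(\Lambda_l^X+\Lambda_l^Y)+O(d\theta_l).$$
Since $\Lambda_l\ge\max\{\Lambda_l^X,\Lambda_l^Y\}$, both $\Lambda_l-\Lambda_l^X$ and $\Lambda_l-\Lambda_l^Y$ are $O(\theta_l)$.

For subspaces $F\subset F'$ at distances $r\ge r'$ from $u$, we have $\|P_{F'}u-P_Fu\|^2=r^2-r'^2\le2\log(r/r')$. Apply this to $E_l\subset E_l+F_l$ and to $F_l\subset E_l+F_l$. As $P_{E_l}u\in X$, we obtain
$$\mathbb E\operatorname{dist}(P_{F_l}u,X)^2=O(\theta_l).\tag{3.11}$$

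*Step 5: the approximations improve at a regular pace.* Put $\lambda_l=\log(1/\operatorname{dist}(u,F_l))$ and $\iota=\log p(u\mid\Pi_l,b_{<l})$. Lemma 2.5 gives $\mathbb Ee^{(d-N)\lambda_l-\iota}\le d^N$, so $\mathbb E((d-N)\lambda_l-\iota)_+=O(\delta d)$.

The variable $\chi=\iota-\log p(u\mid\Pi_l)$ has mean $J_l^Y$ and satisfies $\mathbb Ee^{-\chi}\le1$. Hence $\mathbb E\chi_+\le J_l^Y+1$. With (3.5) and (3.10), this gives $\mathbb E(d\lambda_l-i_{\tau_l})_+=O(d\theta_l)$.

In the other direction, (3.5), (3.9) and $|\Lambda_l^X-\Lambda_l^Y|=O(\theta_l)$ give
$$\mathbb E(d\lambda_l-i_{\tau_l})\ge d\Lambda_l^Y-I_l\ge-O(d\theta_l).$$
Thus $\mathbb E|d\lambda_l-i_{\tau_l}|=O(d\theta_l)$. By (3.4),
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\Big|\lambda_l-\frac l{4N}\Big|\Big]=O(\theta_l).\tag{3.12}$$

*Step 6: counting directions.* By (3.10), there is $l_0\in\{1,\dots,k\}$ such that the indices $l_j=l_0+jk$, $0\le j<k$, satisfy $\sum_j\theta_{l_j}=O(\omega)$. Call $j$ *good* if
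$$\Big|\lambda_{l_j}-\frac{l_j}{4N}\Big|\le\frac1{16k}\quad\text{and}\quad\operatorname{dist}(P_{F_{l_j}}u,X)^2\le\frac1{512k}.$$
By (3.11), (3.12) and Markov's inequality, the number of bad indices multiplied by $\mathbf 1_{\mathcal G}$ has mean $O(\omega k)$. Fix $\omega$ so small that, with probability at least $1/4$, at most $k/8$ indices are bad. In that case at least $k/2$ pairs $j,j+1$ consist of good indices.

The vectors $v_j=P_{F_{l_{j+1}}}u-P_{F_{l_j}}u$ are mutually orthogonal, because the $F_l$ increase. For a good pair, $\lambda_{l_{j+1}}-\lambda_{l_j}\ge1/(8k)$ and $\lambda_{l_{j+1}}\le5/16$. Therefore
$$\|v_j\|^2=e^{-2\lambda_{l_j}}-e^{-2\lambda_{l_{j+1}}}\ge\frac1{8k},\qquad\operatorname{dist}(v_j,X)^2\le\frac1{128k}.$$
Let $\mathcal E$ be the event that at least $r=\lceil k/2\rceil$ nonzero $v_j$ satisfy $\operatorname{dist}(v_j,X)\le\|v_j\|/4$. We have shown that $\mathbb P(\mathcal E)\ge1/4$.

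Suppose instead that $X$ were independent of $b_{\le N}$ given $u$. Fix $r$ nonzero vectors $v_j$, and let $F\subset u^\perp$ be an $(r-1)$-dimensional subspace of their span. If all $r$ vectors satisfy the inequality defining $\mathcal E$, then
$$\operatorname{tr}(P_{X^\perp}P_F)\le r/16\le(r-1)/4.$$
This trace has mean at least $(r-1)/2$. It is a $2\sqrt{r-1}$-Lipschitz function of the random rotation of $u^\perp$ that defines $X$. By Lemma 2.4(v) and a union bound, $\mathcal E$ would have probability at most $2^ke^{-cdk}$.

Comparing the two probabilities of $\mathcal E$ by data processing, we obtain
$$\mathrm I(X;b_{\le N}\mid u)\ge\tfrac14(cdk-k\log2)-\log2.$$
On the other hand, $b_{\le N}$ is generated from $(u,Y,z,M_{\le S})$, and $X$ is independent of $(Y,z)$ given $u$. So the left side is at most $S\log2$. Hence $S=\Omega(dk)=\Omega(d/\delta)$. $\square$

**Theorem 3.7.** *There is an absolute constant $c_0$ such that the following holds under (3.3). Consider the problems satisfying (C1)–(C3) with $\sigma=\delta/35$ and $T=c_0d\log d$, and let $\varepsilon=\delta/400$. To find an $\varepsilon$-solution of each of them with probability at least $2/3$:*

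(i) *$O(d\log^6d)$ qubits suffice;*

(ii) *every classical protocol needs $\Omega(d/\delta)$ bits.*

*For large $d$ and $\delta=(\log d/d)^{1/3}$, the classical bound is $\Omega(d^{4/3}/\log^{1/3}d)$.*

*Proof.* Part (i) follows from Theorem 3.3. For (ii), take $A=B=I$ and
$$C=\{x\in X:\langle x,z\rangle=\beta/2\},\qquad Q=Y.$$
Then $U=X\cap z^\perp$ and $V=Y$, and $w^*=\beta u/(2\langle u,z\rangle)$ lies in $C\cap Q$. We check that this problem belongs to the class with probability at least $0.9$.

Write $X=\mathbb Ru\oplus\operatorname{ran}\Gamma_1$ and $Y=\mathbb Ru\oplus\operatorname{ran}\Gamma_2$, where $\Gamma=[\Gamma_1,\Gamma_2]$ is standard Gaussian of size $(d-1)\times(2n-2)$ in $u^\perp$. Put $D=[\Gamma_1,0]\Gamma^+$, with $\Gamma^+$ the pseudoinverse. Consider the bounds
$$|\langle u,g\rangle|\le\frac\beta{100},\qquad\|\Gamma\|\le3\sqrt d,\qquad s_{\min}(\Gamma)\ge\frac{\delta\sqrt d}4,\qquad\|D^*g\|^2\le\frac{450d}\delta.\tag{3.13}$$
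For small $\delta_0$, the first three fail with total probability at most $0.01$, by Chebyshev's inequality and Lemma 2.4(i). Lemma 2.4(ii) gives $\mathbb E\operatorname{tr}(\Gamma^*\Gamma)^{-1}\le1/\delta$. Hence $\|D^*g\|^2\,\mathbf 1_{\{\|\Gamma\|\le3\sqrt d\}}$ has mean at most $9d/\delta$. So (3.13) holds with probability at least $0.97$.

Assume (3.13). Then $\|2w^*-u\|\le1/99$, which gives (C1). Let $x=\alpha u+\Gamma_1v_1\in U$ and $r=\operatorname{dist}(x,V)$. There is $v=(v_1,v_2)$ with $\|\Gamma v\|=r$, so $\|\Gamma_1v_1\|\le12r/\delta$. From $\langle x,z\rangle=0$ we get
$$\alpha\langle u,z\rangle=-\langle\Gamma_1v_1,g\rangle=-\langle\Gamma v,D^*g\rangle,$$
whence $|\alpha|\le23r/\delta$. Thus
$$\|x\|\le\frac{35}\delta\operatorname{dist}(x,V)\qquad(x\in U),\tag{3.14}$$
so every sine is at least $\delta/35$, and (C2) holds.

The singular values of $P_{V^\perp}|_X$ are $0$ and the sines of the pair $\operatorname{ran}\Gamma_1,\operatorname{ran}\Gamma_2$ in $u^\perp$. By Theorem 3.4, the reciprocals of these sines sum to $O(d\log d)$ with probability at least $0.99$. Since $U$ is a hyperplane of $X$, interlacing and (3.14) give $\sum_l1/s_l\le35/\delta+O(d\log d)$. This is (C3) for a suitable $c_0$.

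A classical protocol of cost $S$ for the class therefore produces an $\varepsilon$-solution, with (3.13) valid, with probability at least $0.9\cdot\frac23>\frac12$. Fix its randomness so that this remains true. By (3.14), Alice's output then satisfies
$$\|2x-u\|\le70\varepsilon/\delta+1/99<1/4.$$
She appends $5d$ bits naming a net point $\hat u$ within $1/4$ of $2x$. Theorem 3.6 gives $S+5d=\Omega(d/\delta)$, and (ii) follows for small $\delta_0$. $\square$

## 4. Examples and comparison

The experiments in [13] use random matrices. The first example is an affine counterpart of that setting.

**Example 4.1.** Let $A$ be a matrix with $d$ rows and independent standard Gaussian entries. Let $B$ and the direction spaces of the affine sets $C,Q$ be fixed independently of $A$. The translations of $C$ and $Q$ are arbitrary, subject to (C1). Then $U$ is uniformly distributed, so Theorem 3.4 applies with parameters that depend only on the dimensions. With probability $0.99$ over $A$, the problem is solved to inverse polynomial accuracy with $O(d\log^6d)$ qubits.

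**Example 4.2.** Let $Mw=b$ be a linear system with $M\in\mathbb R^{d\times d}$ invertible and $\|M^{-1}b\|\le1$. Divide its equations between the agents in any way, and let $K_1,K_2$ be the two solution sets. For $v\in U$ we have $\|Mv\|\le\|M\|\,\|P_{V^\perp}v\|$. By the minimax principle, Theorem 3.3 applies with
$$\sigma=\frac{s_{\min}(M)}{\|M\|},\qquad T=\sum_{j=1}^d\frac{\|M\|}{s_j(M)},$$
where $s_j(M)$ are the singular values of $M$. Given bounds on these two numbers, the cost is $d$ times the average of the ratios $\|M\|/s_j(M)$, up to logarithmic factors. The corresponding bound for Algorithm 1.2 contains the largest of these ratios.

Table 1 summarizes the proved bounds.

**Table 1:** Cost at inverse polynomial accuracy, with logarithmic factors omitted.

| Problems | Algorithm 1.2 (bits) | Algorithm 1.3 (qubits) | Lower bound |
|---|---|---|---|
| (C1)–(C3) | $d/\sigma$ | $T$ | |
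| Example 4.1, $\dim U=\dim V=d/2$, $\varepsilon=d^{-3}$ | $d^2$ | $d$ | $d$ qubits |
| Theorem 3.7, $\delta=(\log d/d)^{1/3}$ | $d^{4/3}$ | $d$ | $d^{4/3}$ bits |

In the last row, Algorithm 1.2 is optimal among all classical protocols up to logarithmic factors, and Algorithm 1.3 improves on it by a power of the dimension. In the middle row, $d^2$ is only the cost of Algorithm 1.2; no matching classical lower bound is proved here.
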